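\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The Vector Communication Cost of Decentralized Consensus Optimization under Adversarial Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental methods for decentralized optimization save communication by passing one token along a route, but the route is lost when links between agents fail. We study how many model-sized vectors $N$ agents must transmit when an adaptive adversary decides at every step which bidirectional links work, subject only to connectivity over time windows of known length. The agents have indices and a common clock. Neighbors may exchange control messages of $O(N\log N)$ bits, which do not depend on the data and are not counted. We show that the worst-case cost of summing $n\ge2$ vectors exactly, with a data-independent schedule, is $\Theta(N\log n)$. The protocol is deterministic and takes $O(N\log N\log n)$ windows. Thus the consensus alternating direction method of multipliers (ADMM) runs unchanged with $O(N\log N)$ transmissions per iteration, whereas flooding needs order $N^2$. For smooth convex losses with a strongly convex average and condition number $\kappa$, we reach expected relative error $\upsilon$ with $O(N(\sqrt\kappa+\log N)\log\frac1\upsilon)$ transmissions. For $\kappa\ge\max\{2,\log_2^2N\}$, this matches the lower bound for span methods on a path that never fails. In that range, arbitrary link failures change the minimax cost of such methods by only a constant factor.
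\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicles}, drones and mobile sensors that learn a common model communicate over links that appear and disappear. A message of the size of the model is expensive for such devices, and the number of these messages is a basic measure of a learning algorithm. With $N$ agents, the learning task takes the form
\begin{equation}\label{eq:problem}
\min_x~f(x)=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation}
where the loss $f_i$ is known only to agent $i$.

Incremental methods keep the number of messages small by using one link at a time. A token follows a random walk \cite{walkman,hendrikx} or a Hamiltonian cycle \cite{iadmm}, and in the latter case all agents are served with $N$ transmissions. Chen, Ye, Xiao, Skoglund and Poor \cite{source} sought an incremental alternating direction method of multipliers (ADMM) that also tolerates stragglers and link failures. They applied gradient coding \cite{gc} between each agent and its edge computing nodes (ECNs). The links that carry the token are still required to work, and no routing rule can remove this requirement. An adversary can keep the network connected and yet trap the token between two agents forever, by making its holder a leaf attached to the other one. This leaves a natural question: can the cost of a Hamiltonian cycle be retained when no route can be relied on?

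Gossip is the usual approach to time-varying networks. If the network is connected at every step, it reduces the averaging error by a constant factor in $O(N^2)$ steps \cite{noot}. Kovalev \emph{et al.} \cite{adom} solve (\ref{eq:problem}) to accuracy $\upsilon$ in $O(\chi\sqrt\kappa\log\frac1\upsilon)$ gossip rounds, where $\kappa$ and $\chi$ are the condition numbers of the losses and of the network. They also show that this is optimal in terms of $\chi$ and $\kappa$. However, $\chi$ is of order $N^2$ on paths, and each round uses every link. Acceleration in $\chi$ has been studied for networks that are fixed \cite{scaman,dadao} or vary slowly \cite{slow}.

The other approach is flooding, in which every agent receives every local vector \cite{klo}. Network coding makes this fast \cite{hk}, but order $N^2$ vectors must be delivered; see \cite{ahmadi} for message bounds on such dissemination. To do better, vectors must be added inside the network. A partial sum that is never copied can be trapped like a token, and the limits of aggregation without copying are studied in \cite{cgn}. A partial sum that is copied may be counted twice. Fault-tolerant summation protocols are known for permanent failures chosen in advance \cite{zyc}. To our knowledge, no earlier protocol computes an exact sum with $o(N^2)$ vector transmissions against an adaptive adversary that only keeps the network connected.

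We answer the question in a model where vectors are counted and data-independent control messages between neighbors are not. The precise assumptions are in Section~\ref{sec:model}. Our contributions are the following; see also Table~\ref{tab:compare}.
\begin{itemize}
\item We give a deterministic protocol that delivers the exact sum of $n\ge2$ vectors to all agents with $O(N\log n)$ transmissions, in time nearly linear in $N$. Its main tool is a local rule that controls the total number of copies of a vector, although no agent knows this number. Consensus ADMM can then be run under arbitrary link failures with its usual iterates.
\item We prove that $\Omega(N\log n)$ transmissions are necessary for every exact protocol whose schedule does not depend on the summands, even if messages have unlimited size. A fixed network needs at most $2(N-1)$, so link failures cost exactly a logarithmic factor for summation in the worst case.
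\item We show that smooth strongly convex optimization avoids this factor. For $\kappa\ge\max\{2,\log_2^2N\}$ and $\upsilon\le\frac12$, the minimax cost of span methods is $\Theta(N\sqrt\kappa\log\frac1\upsilon)$. The method that attains it is also within $O(\log N)$ of their minimax running time.
\end{itemize}

\begin{table}[t]
\caption{Bounds on time-varying paths for $\kappa\ge\log_2^2N$, up to constants and the factor $\log\frac1\upsilon$. Control messages are not counted; gossip needs none.}
\label{tab:compare}
\centering
\begin{tabular}{|l|c|c|}
\hline
method & vectors & time\\ \hline
optimal gossip \cite{adom} & $N^3\sqrt\kappa$ & $N^2\sqrt\kappa$\\ \hline
Nesterov's method with flooding \cite{hk} & $N^2\sqrt\kappa$ & $N\sqrt\kappa$\\ \hline
Algorithm \ref{alg:opt} & $N\sqrt\kappa$ & $N\sqrt\kappa\log N$\\ \hline
lower bound for span methods & $N\sqrt\kappa$ & $N\sqrt\kappa$\\ \hline
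\end{tabular}
\end{table}

Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:analysis} contains the upper and lower bounds, and Section~\ref{sec:conclusion} concludes. Three proofs are given in the appendices.

\subsection*{Notation}
Vectors belong to a real Hilbert space, typically $\mathbb R^p$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\norm{\cdot}$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. We write $D(x,w)=f(x)-f(w)-\langle\nabla f(w),x-w\rangle$. For an integer $k\ge1$, $\nu(k)$ is the largest $j$ such that $2^j$ divides $k$. All implied constants are absolute.

\section{System Model and Problem Formulation}\label{sec:model}
There are $N\ge2$ agents. Time is divided into \emph{steps}, and the steps are grouped into \emph{slots} of $B$ consecutive steps each.

\begin{assumption}[Link failures]\label{as:links}
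Before each step, an adversary that knows the whole state of the system chooses the pairs of agents that are joined by a working link. Links are bidirectional and do not change within a step. The links that work at least once during a slot form a connected graph on all $N$ agents.
\end{assumption}

This is the usual $B$-connectivity condition \cite{noot}, with an adaptive adversary. It covers mobility, failures in a fixed graph, and agents that are unreachable for part of each slot.

\begin{assumption}[Agents]\label{as:agents}
Each agent knows $N$, $B$, its own index and the time. A step consists of four rounds of control messages between current neighbors, followed by one round in which vectors are sent. Control messages do not depend on the data.
\end{assumption}

Sending one vector over one link is a \emph{transmission} and costs one unit, as in \cite{source}. Control messages are not charged, and their volume is bounded in Remark~\ref{rem:control}. No agent is told the topology beyond its own links.

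We consider two tasks. In \emph{summation}, $n\le N$ agents, whose indices are known to all, own one vector each, and every agent must obtain the exact sum. In \emph{optimization}, every agent must obtain a point $\hat x$ with
\begin{equation}\label{eq:accuracy}
\E[f(\hat x)-f^*]\le\upsilon\,(f(0)-f^*).
\end{equation}
For the second task we let the agents share a random seed, which the adversary may know, and we assume the following.

\begin{assumption}[Losses]\label{as:loss}
Each $f_i$ is convex and has an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. The agents know $L$ and $\mu$, and $\kappa=L/\mu$.
\end{assumption}

An agent may obtain $\nabla f_i$ from its ECNs by exact gradient coding. Straggling ECNs within the tolerance of the code then have no effect on the bounds below.

\section{Proposed Algorithms}\label{sec:alg}
We first recall consensus ADMM with a fusion center. With penalty $\rho>0$, its iteration is
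\begin{subequations}\label{eq:admm}
\begin{align}
x_i^{k+1}&=\arg\min_x~f_i(x)+\tfrac\rho2\norm{z^k-x+y_i^k/\rho}^2,\\
z^{k+1}&=\frac1N\sum_{i=1}^N\big(x_i^{k+1}-y_i^k/\rho\big),\label{eq:admmz}\\
y_i^{k+1}&=y_i^k+\rho\,(z^{k+1}-x_i^{k+1}).
\end{align}
\end{subequations}
Only the sum (\ref{eq:admmz}) requires communication.

Our protocol for this sum never tries to reach a specified agent. Suppose that $n$ partial sums remain. We copy each of them to about $8N/n$ agents, whichever ones the adversary permits. By the pigeonhole principle, many partial sums then share a holder, and local additions halve their number. Each halving costs $O(N)$ transmissions. The difficulty is to make the right number of copies quickly. In one slot, the number of holders may grow by one or may double, and counting them can take $N-1$ slots.

\subsection{Paced Copying}
Algorithm~\ref{alg:copy} resolves this difficulty. It runs for $R$ \emph{frames} of $C$ slots each. Every agent keeps a \emph{log} of the copies it has heard of. A holder makes a further copy only if its log shows an average of less than one copy per frame over every period that ends now.

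\begin{algorithm}[t]
\caption{Paced copying of one vector}\label{alg:copy}
\begin{algorithmic}[1]
\STATE \textbf{input}: $R\in\{1,\dots,N\}$, $C=\lfloor2N/R\rfloor$, an offset $a\in\{1,\dots,C\}$, and the set of initial holders, known to all;
\STATE \textbf{initialize} all logs to be empty;
\FOR{$r=1,\dots,R$ and each step of frame $r$}
\STATE \textbf{repeat twice}: each agent replaces its log by the union of its own and its neighbors' logs;
\IF{the step lies in the $a$-th slot of the frame}
\STATE each holder \textbf{tests} whether, for all $h=1,\dots,r$, its log has fewer than $h$ records from frames $r-h+1,\dots,r$;
\STATE each holder that passes \textbf{offers} the vector to one neighbor that does not hold it, if there is one;
\STATE each agent with an offer \textbf{accepts} exactly one;
\STATE for each accepted offer, \textbf{transmit} the vector; both parties add the record (receiver, $r$) to their logs;
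\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The four control rounds are the two log exchanges, the offer and the acceptance. The logs also tell an agent which of its neighbors are holders.

The test is the leaky-bucket rule of traffic shaping \cite{turner}. Limiting the number of copies of a message is familiar from \cite{spray}, and approximate distributed budgets were studied for growing trees in \cite{aaps}. What we prove is that the test, applied to incomplete local logs, controls the global number of copies in an adversarial network.

\subsection{Summation under Link Failures}
Algorithm~\ref{alg:sum} alternates paced copying with a census. After a census all agents know all holders. They can therefore agree, without further messages, on which copy of each partial sum is used, and nothing is counted twice. We call one pass through the outer loop a \emph{stage}.

\begin{algorithm}[t]
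\caption{Summation}\label{alg:sum}
\begin{algorithmic}[1]
\STATE \textbf{initialize} the $n$ partial sums to be the $n$ summands;
\WHILE{$n>8$}
\STATE set $R=\lceil N/(n(2+\ln N))\rceil$;
\WHILE{some partial sum has fewer than $8N/n$ holders}
\STATE \textbf{run} Algorithm \ref{alg:copy} concurrently for all such partial sums, with separate logs and offset $a$ for the $a$-th one;
\STATE \textbf{census}: exchange these logs for $N$ more slots;
\ENDWHILE
\WHILE{more than $n/4$ partial sums are ungrouped}
\STATE \textbf{group} the lexicographically first three ungrouped partial sums with a common holder;
\ENDWHILE
\STATE the first common holder of each group \textbf{adds} its three members; the first holder of each ungrouped partial sum keeps it; all other copies are erased;
\STATE set $n$ to the number of remaining partial sums;
\ENDWHILE
\STATE \textbf{broadcast} the remaining partial sums one after another, each for $N$ slots, by offers and acceptances without the test;
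\STATE every agent adds them.
\end{algorithmic}
\end{algorithm}

\subsection{Optimization with Short Sums}
Summing all $N$ gradients in every iteration would cost $\Theta(N\log N)$ each time. A sum with few terms is cheaper, even though it reaches all agents. Algorithm~\ref{alg:opt} therefore corrects an earlier gradient estimate with a mini-batch of agents, which is small in most iterations. For $k\ge1$ and $j=\nu(k)$, the agents use their seed to draw a multiset $\mathcal B^k$ of $M_j=2\cdot64^{j+1}$ independent uniform indices, and set
\begin{equation}\label{eq:estimate}
g^k=g^{k-2^j}+\frac1{M_j}\sum_{i\in\mathcal B^k}\big(\nabla f_i(w^k)-\nabla f_i(w^{k-2^j})\big).
\end{equation}
An agent drawn several times weights its term accordingly. Nested estimators of this kind appear in \cite{snvrg,asi}, and the other updates are those of linear coupling \cite{coupling}. All agents receive the same sums, so they hold identical iterates.

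\begin{algorithm}[t]
\caption{Accelerated consensus optimization, run by every agent}\label{alg:opt}
\begin{algorithmic}[1]
\STATE \textbf{initialize}: $\hat x=0$, $m=\lceil\sqrt\kappa\rceil$, $T=10m$, $\eta=m/(4L)$;
\FOR{$\lceil\log_2(1/\upsilon)\rceil$ epochs}
\STATE set $x^0=z^0=\hat x$;
\FOR{$k=0,\dots,T-1$}
\STATE set $w^k=(z^k+mx^k)/(m+1)$;
\STATE \textbf{compute} $g^0=\nabla f(w^0)$ if $k=0$, and $g^k$ in (\ref{eq:estimate}) otherwise, by one call to Algorithm \ref{alg:sum};
\STATE \textbf{update} $x^{k+1}=w^k-g^k/L$ and $z^{k+1}=z^k-\eta g^k$;
\ENDFOR
\STATE set $\hat x=\frac1T\sum_{k=0}^{T-1}w^k$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Algorithm Analyses}\label{sec:analysis}
We begin with the convergence of Algorithm~\ref{alg:opt}, given exact sums. We then bound the cost of the sums, and finally prove the lower bounds.

\subsection{Convergence Analysis}
\begin{theorem}[Convergence rate]\label{th:rate}
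Under Assumption~\ref{as:loss}, each epoch of Algorithm~\ref{alg:opt} reduces $\E[f(\hat x)-f^*]$ by a factor of at least $2$. Hence its output satisfies (\ref{eq:accuracy}).
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

Since the sums are exact, the iterates do not depend on the adversary. In particular, it cannot bias the mini-batches.

\subsection{Communication Analysis}
\begin{lemma}[Paced copying]\label{lem:copy}
Let Assumptions~\ref{as:links} and \ref{as:agents} hold, and let Algorithm~\ref{alg:copy} start with $H\ge1$ holders. It lasts at most $2N$ slots and makes at most
\begin{equation}\label{eq:copybound}
H+4R(2+\ln R)
\end{equation}
copies. It makes at least $R$ copies unless it ends with all agents holding the vector.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:copy}.
\end{IEEEproof}

The idea behind (\ref{eq:copybound}) is that an agent who learns of an old copy also learns the logs of many other agents who had heard of it. The adversary can hide two sequences of copies from each other only by giving them largely different witnesses, and there are just $N$ agents to serve as witnesses.

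\begin{theorem}[Cost of summation]\label{th:sum}
Under Assumptions~\ref{as:links} and \ref{as:agents}, Algorithm~\ref{alg:sum} delivers the exact sum of $n$ vectors, $1\le n\le N$, to every agent. It uses at most
\begin{equation}
24N\log_2(2n)
\end{equation}
transmissions and $O(N\log N\log(2n))$ slots. In each step an agent sends at most one vector and receives at most one. Each control message has $O(N\log N)$ bits.
\end{theorem}
\begin{IEEEproof}
Consider a stage with $8<n\le N$ partial sums. We have $R\le N/(2n)+1\le2N/n$. Thus $R\le N$ and $C\ge n$, so different partial sums are copied in different slots. Moreover,
\begin{equation}\label{eq:R}
R(2+\ln R)\le2N/n.
\end{equation}
This is clear if $R=1$, and otherwise $R\le2N/(n(2+\ln N))$.

During a census, a record that is not yet known to all reaches a new agent in every slot, by connectivity. Hence all agents know all holders afterwards.

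A partial sum is copied only if it starts the run with fewer than $8N/n$ holders. By (\ref{eq:copybound}) and (\ref{eq:R}), it ends the run with fewer than $24N/n$. The stage therefore makes fewer than $24N$ transmissions, and its logs contain fewer than $24N$ records of $O(\log N)$ bits each. By Lemma~\ref{lem:copy}, each run gives the partial sum $R$ new holders or delivers it to everyone. So the stage needs at most $\lceil8(2+\ln N)\rceil$ runs, each of which takes at most $3N$ slots with its census.

While more than $n/4$ partial sums are ungrouped, they have more than $(n/4)(8N/n)=2N$ copies in total. Some agent thus holds three of them, and the grouping can proceed. It ends with $u\le n/4$ ungrouped partial sums, which leaves $u+(n-u)/3\le n/2$ for the next stage. Each old partial sum is used exactly once, so the total is preserved.

There are at most $\log_2n$ stages. In each of the at most $8$ final broadcasts, the set of holders grows in every slot until it is complete, and $N-1$ transmissions are made. Adding these costs proves the theorem.
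\end{IEEEproof}

\begin{corollary}[Cost of ADMM]\label{cor:admm}
Under Assumptions~\ref{as:links} and \ref{as:agents}, the iterates of (\ref{eq:admm}) can be computed exactly with $O(N\log N)$ transmissions and $O(N\log^2N)$ slots per iteration.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:sum} to (\ref{eq:admmz}).
\end{IEEEproof}

Every convergence result for (\ref{eq:admm}), including those for nonsmooth losses, therefore remains valid under link failures. The same holds for its linearized and mini-batch versions.

\begin{corollary}[Cost of optimization]\label{cor:opt}
Under Assumptions~\ref{as:links}--\ref{as:loss} and for $\upsilon\le\frac12$, Algorithm~\ref{alg:opt} achieves (\ref{eq:accuracy}) with
\begin{equation}\label{eq:optcost}
O\big(N(\sqrt\kappa+\log N)\log\tfrac1\upsilon\big)
\end{equation}
transmissions. The number of slots is at most $O(\log N)$ times (\ref{eq:optcost}). Both bounds hold in every execution.
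\end{corollary}
\begin{IEEEproof}
Iteration $0$ sums $N$ vectors. Iteration $k\ge1$ sums at most $M_{\nu(k)}$ vectors, and $\log_2(2M_j)=6j+8$. Since $\sum_{k=1}^{T-1}\nu(k)\le T$, the factors $\log_2(2n)$ in Theorem~\ref{th:sum} add up to at most $\log_2(2N)+14T$ per epoch. Theorem~\ref{th:rate} gives the accuracy.
\end{IEEEproof}

\begin{remark}\label{rem:control}
The control traffic does not depend on the dimension $p$. It can be reduced if $O(\log N)$ control rounds per step and a failure probability $\delta$ per summation are allowed. Two neighbors then compare random fingerprints of their logs along a binary tree over the possible records, and descend only where these differ. Up to logarithmic factors, the cost is one bit plus the number of differing records. Each record is new to an agent in only one exchange. Thus, if degrees are at most $\Delta$, a summation uses $B\Delta N^2\,\mathrm{polylog}(BN/\delta)$ control bits. Counting vectors is appropriate when $p$ is large compared with $B\Delta N$. As for memory, the network stores $O(N)$ vectors during a summation, but one agent may store up to $n$.
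\end{remark}

\subsection{The Impact of Link Failures}
On a fixed connected graph, a sum can be collected and returned along a spanning tree with $2(N-1)$ transmissions. The extra logarithm in Theorem~\ref{th:sum} is unavoidable.

\begin{theorem}[Lower bound for summation]\label{th:lower}
Let $2\le n\le N$. Consider a protocol, possibly randomized, that always delivers the exact sum to every agent, and whose control messages and transmission schedule do not depend on the values of the summands. An adversary that provides a spanning tree of maximum degree at most $3$ at every step can force at least
\begin{equation}
\tfrac14(N-1)\lfloor\log_2n\rfloor
\end{equation}
transmissions. This holds even if all agents see the current tree and a transmission may carry unlimited data.
\end{theorem}
\begin{IEEEproof}
A summand has \emph{reached} its owner, and every agent to which a chain of transmissions in increasing steps leads from the owner. Each summand must reach each agent, since otherwise changing it would not change that agent's output.

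Put $J=\lfloor\log_2n\rfloor$ and $\ell=\lfloor(N-1)/(2^J-1)\rfloor\ge1$. Form $2^J-1$ disjoint paths of $\ell$ agents, called \emph{lanes}, each starting at an owner. Mark the summands of these owners. A \emph{block} of order $1$ is a lane. A block of order $j$ consists of two blocks of order $j-1$ and one more lane, so it has $(2^j-1)\ell$ agents. A block is \emph{finished} once each of its marked summands has reached an agent outside it.

We claim that the adversary has the following strategy for a block of order $j$. At every step it spans the block by a tree, and joins it to the rest of the network by a single link at an \emph{exit} agent of its choice. By the time the block is finished, its agents have made at least $j2^{j-1}\ell$ transmissions.

For $j=1$, keep the lane and let its last agent be the exit. All $\ell$ agents must forward the marked summand.

For $j>1$, let the parts be the blocks $U,U'$ and the lane $W$. Play the strategies for $U$ and $U'$, attach both of their exits to the first agent of $W$, and use the last agent of $W$ as the exit. A finished part keeps its last tree. Continue until the step in which both parts have finished. By then they have made at least $(j-1)2^{j-1}\ell$ transmissions. In that step some marked summand leaves its part, say $U$, for the first time. Outside $U$, it has reached only the first agent of $W$. From the next step on, arrange the block as a path through $U$, then $W$, then $U'$, with the exit at the far end of $U'$. Before this summand can leave the block, each of the $2^{j-1}\ell$ agents of $W\cup U'$ must transmit. This proves the claim, and no degree exceeds $3$.

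At least one agent lies outside the block of order $J$. Join the outside agents in a path and attach the exit to one of its ends. The protocol must finish the block, and $J2^{J-1}\ell\ge J(N-1)/4$.
\end{IEEEproof}

For optimization we use the standard class of \emph{span methods} \cite{as,scaman}. Agent $i$ has a memory $\mathcal M_i$, which is a linear subspace and is initially $\{0\}$. At no cost, it may enlarge $\mathcal M_i$ by $\nabla f_i(v)$ or by the minimizer of $f_i(x)-\langle v,x\rangle+\frac\rho2\norm{x}^2$, for any $v\in\mathcal M_i$ and $\rho\ge0$. A transmission may add the sender's entire memory to that of the receiver. The output of agent $i$ lies in $\mathcal M_i$. The schedule is arbitrary and may be random. When started at zero, ADMM, the incremental and gossip methods cited above, and Algorithm~\ref{alg:opt} are of this form. The next bound adapts the construction of \cite{as,scaman} to the number of transmissions.

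\begin{proposition}\label{prop:path}
Let $\kappa\ge2$ and let the network be a fixed path. There are quadratic losses on $\ell_2$ satisfying Assumption~\ref{as:loss} such that every span method achieving (\ref{eq:accuracy}) makes at least $\frac1{64}N\sqrt\kappa\ln\frac1\upsilon$ transmissions in expectation. If the path works for one step per slot, the same bound holds for the expected number of slots.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:path}.
\end{IEEEproof}

\begin{theorem}[Minimax communication cost]\label{th:minimax}
Let $\kappa\ge\max\{2,\log_2^2N\}$ and $\upsilon\le\frac12$. In the worst case over networks and losses satisfying Assumptions~\ref{as:links}--\ref{as:loss}, the least expected number of transmissions with which a span method achieves (\ref{eq:accuracy}) is
\begin{equation}
\Theta\big(N\sqrt\kappa\log\tfrac1\upsilon\big).
\end{equation}
Algorithm~\ref{alg:opt} attains this order, and its number of slots is within a factor $O(\log N)$ of the corresponding minimax value.
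\end{theorem}
\begin{IEEEproof}
Combine Corollary~\ref{cor:opt} and Proposition~\ref{prop:path}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:minimax} compares worst cases: the worst sequence of failures is no more expensive than the worst fixed network, up to a constant. A particular well-connected fixed network may allow a lower cost.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have studied networks whose links are chosen by an adaptive adversary subject to $B$-connectivity, counting vectors but not data-independent control messages. Exact summation of $N$ vectors with a data-independent schedule costs $\Theta(N\log N)$ transmissions and can be done in nearly linear time, which makes consensus ADMM tolerant to such failures. For smooth strongly convex problems with $\kappa\ge\max\{2,\log_2^2N\}$, the minimax cost of span methods is of the same order as on a fixed path. We have not determined the exact cost for smaller $\kappa$, or whether the factor $\log N$ in the running time is needed. Directed links and agents that leave permanently are outside our model.

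\appendices
\section{Proof of Theorem \ref{th:rate}}\label{app:rate}
Condition on the start of an epoch, and put $G=f(x^0)-f^*$. Let $e^k=g^k-\nabla f(w^k)$ and $D_k=D(x^k,w^k)\ge0$. Sums over $k$ run from $0$ to $T-1$. Define
\begin{equation}
P=\E\sum_k\big(\norm{g^k}^2+2LD_k\big),
\end{equation}
which is finite because an epoch has finitely many outcomes.

\emph{1) A pathwise inequality.} Since $w^k+m(w^k-x^k)=z^k$, convexity and the definition of $D_k$ give
\begin{multline}\label{eq:couple}
f(w^k)-f^*+m\big(f(w^k)-f(x^k)+D_k\big)\\
\le\langle g^k-e^k,z^k-x^*\rangle.
\end{multline}
Smoothness and $\langle e^k,g^k\rangle\le\norm{e^k}^2+\frac14\norm{g^k}^2$ give
\begin{equation}
f(x^{k+1})\le f(w^k)-\tfrac1{4L}\norm{g^k}^2+\tfrac1L\norm{e^k}^2.
\end{equation}
The update of $z$ gives
\begin{multline}
\langle g^k,z^k-x^*\rangle=\tfrac m{8L}\norm{g^k}^2\\
+\tfrac{2L}m\big(\norm{z^k-x^*}^2-\norm{z^{k+1}-x^*}^2\big).
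\end{multline}
We insert these two relations in (\ref{eq:couple}), sum over $k$ and take expectations. Using $f(x^T)\ge f^*$ and $\frac{2L}m\norm{z^0-x^*}^2\le\frac{4\kappa}mG\le4mG$, we obtain
\begin{multline}\label{eq:master}
\E\sum_k\big(f(w^k)-f^*\big)+\frac{mP}{8L}\le5mG\\
+\frac mL\E\sum_k\norm{e^k}^2-\E\sum_k\langle e^k,z^k-x^*\rangle.
\end{multline}

\emph{2) The sampling errors.} For $1\le s<T$, put
\[
\xi^s=e^s-e^{s-2^{\nu(s)}},\quad I_s=\{k<T:s\le k<s+2^{\nu(s)}\}.
\]
The batches drawn before $\mathcal B^s$ determine $w^s$ and $z^s$. Given these batches, $\xi^s$ has mean zero by (\ref{eq:estimate}). Since $e^0=0$, removing the nonzero binary digits of $k$ one at a time, lowest first, shows that
\begin{equation}\label{eq:tree}
e^k=\sum_{s:\,k\in I_s}\xi^s.
\end{equation}

For $k\ge1$, let $\Delta_k=\frac1N\sum_i\norm{\nabla f_i(w^k)-\nabla f_i(w^{k-1})}^2$. By \cite[Thm.~2.1.5]{nesterov}, applied to each $f_i$,
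\[
\frac1N\sum_i\norm{\nabla f_i(x)-\nabla f_i(w)}^2\le2LD(x,w).
\]
Passing through $x^k=w^{k-1}-g^{k-1}/L$ gives $\Delta_k\le4LD_k+2\norm{g^{k-1}}^2$. Hence $\E\sum_{k\ge1}\Delta_k\le2P$. If $\nu(s)=j$, independence within the batch and the Cauchy--Schwarz inequality yield
\[
\E\norm{\xi^s}^2\le\frac{2^j}{M_j}\,\E\sum_{k=s-2^j+1}^s\Delta_k.
\]
For fixed $j$ these ranges of $k$ are disjoint. Therefore
\begin{equation}\label{eq:V}
V_j:=\sum_{s:\,\nu(s)=j}\E\norm{\xi^s}^2\le\frac{2^jP}{64^{j+1}}.
\end{equation}

\emph{3) The two error terms.} The $\xi^s$ are martingale differences, so (\ref{eq:tree}) and (\ref{eq:V}) give
\begin{equation}\label{eq:err1}
\E\sum_k\norm{e^k}^2\le\sum_{j\ge0}2^jV_j\le\frac P{60}.
\end{equation}
Since $\E\langle\xi^s,z^s-x^*\rangle=0$, we also have
\[
\E\sum_k\langle e^k,z^k-x^*\rangle=\E\sum_s\Big\langle\xi^s,\sum_{k\in I_s}(z^k-z^s)\Big\rangle.
\]
If $\nu(s)=j$, the norm of the inner sum is at most
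\[
\eta2^j\sum_{k\in I_s}\norm{g^k}\le\eta2^{3j/2}\Big(\sum_{k\in I_s}\norm{g^k}^2\Big)^{1/2}.
\]
For fixed $j$ the sets $I_s$ are disjoint. By the Cauchy--Schwarz inequality and (\ref{eq:V}),
\begin{align}
\Big|\E\sum_k\langle e^k,z^k-x^*\rangle\Big|&\le\eta\sum_{j\ge0}2^{3j/2}\sqrt{V_jP}\notag\\
&\le\eta P\sum_{j\ge0}\frac{4^j}{8^{j+1}}=\frac{mP}{16L}.\label{eq:err2}
\end{align}
As $\frac1{60}+\frac1{16}<\frac18$, substituting (\ref{eq:err1}) and (\ref{eq:err2}) in (\ref{eq:master}) gives $\E\sum_k(f(w^k)-f^*)\le5mG$. By convexity, the new $\hat x$ satisfies $\E[f(\hat x)-f^*]\le5mG/T=G/2$.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:copy}}\label{app:copy}
Since $R\le N$, we have $N/R\le C\le2N/R$. In particular the run lasts $RC\le2N$ slots. Each agent receives the vector at most once, so we may identify a copy with its record. For a copy $c$, let $r(c)$ be its frame. Let $\Lambda(c)$ consist of $c$ and the copies in the sender's log when it made the offer. The test guarantees that, for all integers $h\ge0$,
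\begin{equation}\label{eq:test}
\big|\{c'\in\Lambda(c):r(c')\ge r(c)-h\}\big|\le h+1.
\end{equation}

\emph{1) Lower bound.} Suppose that some agent never gets the vector. Let $Q_r$ be the number of copies in the first $r$ frames. We show $Q_r\ge r$ by induction, starting from $Q_0=0$. If a copy is made in frame $r$, then $Q_r\ge Q_{r-1}+1$. Otherwise the set of holders is constant in that frame. By connectivity, some holder is adjacent to a non-holder at a step of the $a$-th slot. Any offer would result in a copy, so this holder fails the test. Thus $Q_r\ge Q_{r-h}+h$ for some $1\le h\le r$. In both cases $Q_r\ge r$.

\emph{2) Reduction to copies that are remembered.} For a copy $c$, let $c^+$ be a latest copy with $c\in\Lambda(c^+)$. Put
\[
d(c)=r(c^+)-r(c),\qquad\mathcal F=\{c:d(c)\ge1\}.
\]
If the sender of $c$ took part in no earlier copy, it is an initial holder. There are at most $H$ such copies. Otherwise, let $c'$ be the last earlier copy in which it took part, as sender or receiver. Then $c'\in\Lambda(c)$, and (\ref{eq:test}) with $h=0$ gives $r(c')<r(c)$. Hence $c'\in\mathcal F$. Each $c'$ arises in this way at most once for each of its two participants. The total number of copies is therefore at most
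\begin{equation}\label{eq:reduce}
H+2|\mathcal F|.
\end{equation}

\emph{3) Each copy in $\mathcal F$ has many witnesses.} Fix $c\in\mathcal F$, and observe the logs between consecutive rounds. Call an agent a \emph{carrier} of $c$ at a given moment if its log contains $c$ and is a subset of $\Lambda(c^+)$. Let $\mathcal W(c)$ be the set of agents that are carriers at some moment. Logs only grow, so each agent in $\mathcal W(c)$ changes its carrier status at most twice, and no other agent changes it. We claim that
\begin{equation}\label{eq:witness}
|\mathcal W(c)|\ge Cd(c)/2.
\end{equation}

First, a carrier exists at every moment from the completion of $c$ to the offer of $c^+$. The sender of $c^+$ is a carrier when it makes that offer. Now go back one round at a time, and let $u$ be a carrier after the round. If its log already contained $c$, then $u$ was a carrier before the round. If not, $u$ learned $c$ by merging the entire log of a neighbor, and that neighbor was a carrier.

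Next, exactly $Cd(c)-1$ slots lie strictly between those of $c$ and $c^+$. Suppose that no status changes during one of them. We show that all agents are then carriers. If not, by connectivity, some carrier $u$ is adjacent to a non-carrier $u'$ at a step of that slot. After the first exchange of this step, the log of $u'$ contains $c$. In the second exchange this log is merged into that of $u$, which remains a subset of $\Lambda(c^+)$. So $u'$ was a carrier between the two exchanges, a contradiction. Hence $|\mathcal W(c)|=N\ge RC/2$, and (\ref{eq:witness}) holds.

In the remaining case, each of the $Cd(c)-1$ slots contains a change of status. Some agent is already a carrier when the first of them begins, so they contain at most $2|\mathcal W(c)|-1$ changes. This gives (\ref{eq:witness}) again.

\emph{4) Each agent witnesses few copies.} Fix an agent $u$ for which $\mathcal F_u=\{c\in\mathcal F:u\in\mathcal W(c)\}$ is nonempty. For each $c\in\mathcal F_u$, choose a moment at which $u$ is a carrier of $c$. Let $b\in\mathcal F_u$ have the latest chosen moment. At that moment the log of $u$ contains all of $\mathcal F_u$ and is a subset of $\Lambda(b^+)$. Thus
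\[
\mathcal F_u\subseteq\Lambda(b^+).
\]
For $c\in\mathcal F_u$, the choice of $c^+$ now implies $r(b^+)\le r(c^+)$, that is, $r(c)\ge r(b^+)-d(c)$. Applying (\ref{eq:test}) to $b^+$, we find that $|\mathcal F_u|\le R$ and that at most $h+1$ members of $\mathcal F_u$ have $d(c)\le h$. The $l$-th smallest value of $d$ on $\mathcal F_u$ is therefore at least $\max\{1,l-1\}$, and
\begin{equation}\label{eq:harmonic}
\sum_{c\in\mathcal F_u}\frac1{d(c)}\le1+\sum_{l=1}^{R-1}\frac1l\le2+\ln R.
\end{equation}

\emph{5) Double counting.} By (\ref{eq:witness}) and (\ref{eq:harmonic}),
\[
\frac C2|\mathcal F|\le\sum_{c\in\mathcal F}\frac{|\mathcal W(c)|}{d(c)}=\sum_u\sum_{c\in\mathcal F_u}\frac1{d(c)}\le N(2+\ln R).
\]
Since $C\ge N/R$, we get $|\mathcal F|\le2R(2+\ln R)$. Together with (\ref{eq:reduce}), this proves (\ref{eq:copybound}).\hfill\IEEEQED

\section{Proof of Proposition \ref{prop:path}}\label{app:path}
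Let $\mathcal A$ and $\mathcal A'$ be the first and the last $\lceil N/4\rceil$ agents of the path. Their distance is $N-2\lceil N/4\rceil+1\ge N/4$. Write $x_l$ for the coordinates of $x\in\ell_2$. Each loss is $\frac\mu2\norm x^2$, to which we add
\begin{align*}
&\tfrac{L-\mu}4\textstyle\sum_{l\text{ even}}(x_l-x_{l+1})^2-x_1&&\text{for }i\in\mathcal A,\\
&\tfrac{L-\mu}4\textstyle\sum_{l\text{ odd}}(x_l-x_{l+1})^2&&\text{for }i\in\mathcal A',
\end{align*}
where $l\ge1$. All losses are $\mu$-strongly convex with $L$-Lipschitz gradients. We have $f(x)-f^*=\Phi(x-x^*)$, where
\[
\Phi(v)=\frac\mu2\norm v^2+\frac\lambda2\sum_{l\ge1}(v_l-v_{l+1})^2
\]
and $\lambda=\lceil N/4\rceil(L-\mu)/(2N)\ge L/16$. The optimality conditions give $x^*_l=x^*_1q^{l-1}$ with $x^*_1\ne0$, where $q\in(0,1)$ solves $\lambda(1-q)^2=\mu q$. Hence
\[
\ln(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{\mu/\lambda}\le4/\sqrt\kappa.
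\]

Let $E_r$ be the span of the first $r$ coordinate vectors. If $x\in E_r$, keeping only the terms of $\Phi(x-x^*)$ with index $l>r$ gives
\begin{equation}\label{eq:tail}
f(x)-f^*\ge q^{2r}\,(f(0)-f^*).
\end{equation}
Local operations preserve $E_r$ for odd $r$ at agents in $\mathcal A$, for even $r\ge0$ at agents in $\mathcal A'$, and for all $r$ elsewhere. So if coordinate $r\ge1$ of the output of the last agent is nonzero, some chain of transmissions in increasing steps has passed between the two groups at least $\max\{1,r-1\}\ge r/2$ times. This chain has at least $rN/8$ transmissions.

Let $Z$ be the number of transmissions or, if the path works for one step per slot, the number of slots. In either case the output of the last agent lies in $E_r$ with $r=\lfloor8Z/N\rfloor$. By (\ref{eq:accuracy}), (\ref{eq:tail}) and Jensen's inequality,
\[
\upsilon\ge\E\exp\Big(-\frac{64Z}{N\sqrt\kappa}\Big)\ge\exp\Big(-\frac{64\,\E Z}{N\sqrt\kappa}\Big),
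\]
which is the claimed bound.\hfill\IEEEQED

\end{document}
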